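# Recovering a Matérn spatial spectrum from one realization on a bounded region: sharp smoothness thresholds

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

A nonstationary Gaussian field can be described by a spectral density that changes with location. In a hierarchical model proposed by Fuentes, this density has Matérn form and its parameters are themselves random fields. We determine when these fields can be recovered from one realization. We work in dimension $d\le3$, with error-free observations that become dense in a bounded region. The process has constant smoothness $\nu$, and the log-parameters are Gaussian Matérn fields of smoothness $\beta$ with known hyperparameters.

A constant range is known not to be consistently estimable in this setting. We prove that a varying range is recoverable, together with the whole spatial spectrum, if and only if it is *rough* enough. The condition is $\beta\le\nu+d/4$ when the range is independent of the scale of the spectral tail. It is $\beta\le\nu+d/2$ when the two are imperfectly correlated, as they are under independent priors for sill and range. When only the scale varies, the inequality is reversed and the condition is $\beta\ge\nu-d/4$. Beyond each threshold, the limiting posterior of the parameter at any given site has a density. Recovery also holds for locally isotropic kernel convolution models, for every $\beta$ in the Gaussian case and for $\beta<\nu$ in the Matérn case.

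Key words: Equivalence of measures, evolutionary spectrum, fixed-domain asymptotics, hierarchical model, nonstationarity, quadratic variation, range.

## 1 Introduction

Spatial data often consist of a single map, so a nonstationary model has to be learned without replication. Fuentes (n.d.; see also 2002) carried the evolutionary spectra of Priestley (1965) over to continuous spatial processes, with the aim of estimating the spectrum at each location from one realization. She set aside the asymptotics of Dahlhaus (1996), in which the regions of approximate stationarity grow with the sample, because in space those regions are fixed by geography. Her parametric proposal is a Matérn spectral density whose parameters have Matérn Gaussian process priors. It leaves a basic question open: as the data accumulate, does the posterior find the spatial spectrum?

Existing theory suggests that it cannot. Zhang (2004) showed that for $d\le3$ only the coefficient of the spectral tail of a stationary Matérn field is consistently estimable on a bounded region, so that sill and range cannot be separated. Separation becomes possible in higher dimensions (Anderes, 2010; Pillai, 2026). Bolin and Kirchner (2023) found the same dependence on dimension for stochastic partial differential equation models with smooth coefficients. Fuglstad *et al.* (2015) considered it unlikely that matters improve when the parameters vary in space, and Tzeng, Chen and Huang (2022) track only the estimable combination. Local methods, such as those of Fuentes (n.d.), Anderes and Chatterjee (2009) and Anderes and Stein (2011), rely on the parameters changing slowly or smoothly.

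We answer the question exactly for Fuentes's model with constant smoothness, on a bounded region in dimension at most three. For the range, slow variation turns out to be the obstacle. A sufficiently rough range field is determined by one realization on an arbitrarily small open set, and a smoother one is not. When only the scale varies, smoothness helps, but the scale field may be rougher than the process it modulates by as much as $d/4$ derivatives. Recovery holds at all three critical values.

Two arguments are new, to our knowledge. For recovery, we show that iterated quadratic covariations give every derivative of the process with respect to its log-range. Analytic continuation then produces, from the one observed map, a family of maps that follows Dahlhaus's asymptotics. For the converse, we remove the latent field one octave at a time and control the total variation cost of each step.

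Section 2 gives the model and relates it to other work. Section 3 states the main theorems. Section 4 applies them to testing for a constant range, Section 5 works out an example, and Section 6 lists what remains open. The proofs are in the Appendix.

## 2 Representation of the process

### 2.1 Matérn spatial spectra

Let $d\in\{1,2,3\}$, $\nu>0$ and $s=\nu+d/2$. Let $Y$ be complex Gaussian white noise on $\mathbb R^d$ with Hermitian symmetry. The process and its spatial spectrum are

$$Z(x)=\int e^{ix\cdot\omega}f_x(\omega)^{1/2}\,dY(\omega),\qquad f_x(\omega)=\phi(x)\{\alpha(x)^2+|\omega|^2\}^{-s}.\tag{1}$$

We call $\phi$ the *scale* and $1/\alpha$ the *range*. The *sill*, or local variance, is proportional to $\phi\alpha^{-2\nu}$. To keep the parameters positive we put $\phi=e^{2\xi}$ and $\alpha=e^{\eta}$. Then

$$Z(x)=e^{\xi(x)}F(x,\eta(x)),\qquad F(x,u)=\int e^{ix\cdot\omega}(e^{2u}+|\omega|^2)^{-s/2}\,dY(\omega).\tag{2}$$

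A *Matérn field of smoothness* $\beta>0$ is the sum of a polynomial and a centered stationary Gaussian field with spectral density $c(a^2+|\omega|^2)^{-\beta-d/2}$, where $a,c>0$. We always take continuous versions. The field $X=F(\cdot,0)$ is a Matérn field of smoothness $\nu$.

Two assumptions are made throughout.

**A.1** The smoothness $\nu$ is a known constant. The pair $(\xi,\eta)$ is independent of $F$ and its law is known.

**A.2** The process $Z$ is observed without error on finite subsets $D_n$ of a bounded open set $D\subset\mathbb R^d$, $d\le3$, and $\operatorname{dist}(x,D_n)\to0$ for every $x\in D$.

Let $\mathcal Z$ be the completed $\sigma$-field generated by $\{Z(x):x\in D\}$. We call a field *recoverable* if its value at each $x\in D$ is $\mathcal Z$-measurable.

Bounded continuous functions of finitely many values of $Z$ are dense in $L^2(\mathcal Z)$, and $Z$ is continuous. Hence $E\{T\mid Z(D_n)\}\to E(T\mid\mathcal Z)$ in $L^2$ for every square integrable $T$. Recoverability is therefore the same as consistency of the posterior, in probability under the hierarchical model. At the other extreme, suppose that a variable has a conditional density given $\mathcal Z$. Then no sequence of estimators converges to it on any event of positive probability.

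### 2.2 Relation to other approaches

The locally isotropic kernel convolution models also have the form $Z=e^\xi F(\cdot,\eta)$. There $F$ is centered Gaussian with

$$\operatorname{cov}\{F(x,u),F(y,v)\}=\frac{C_0(|x-y|/\ell)}{\{\cosh(u-v)\}^{d/2}},\qquad \ell^2=\frac{e^{-2u}+e^{-2v}}2.\tag{3}$$

The correlation $C_0$ is Gaussian in Higdon, Swall and Kern (1999), and may be Matérn in Paciorek and Schervish (2006).

Ayache and Taqqu (2005) evaluated a two-parameter field along a random function in the same way, and showed that the roughness of that function can pass to the process. Generalized quadratic variations are a standard tool (Istas and Lang, 1997). Anderes (2010) used them to reach a second-order term of a stationary covariance.

A smoothness gap of $d/4$ is familiar for *sums* of independent Gaussian fields. It follows from the criterion of Skorokhod and Yadrenko (1973), and for $d=1$ it is the threshold of Cheridito (2001) and van Zanten (2007). The gap $d/2$ is the Cameron–Martin threshold. Those results compare two Gaussian laws. Here the marginal law of $Z$ is not Gaussian, the latent field enters nonlinearly, and the object to be recovered is its whole path.

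## 3 Recovering the spatial spectrum

### 3.1 Varying range

We assume:

**A.3** The field $\eta$ is Matérn of smoothness $\beta$, and $\xi=\zeta+b\eta$, where $b\in\mathbb R$ and $\zeta$ is an independent Matérn field of smoothness $\beta$. If $b=0$, then $\zeta$ may instead be a constant.

The choice $b=0$ makes scale and range independent. The choice $b=\nu$ makes sill and range independent.

**Theorem 1**

*Consider model (1) under A.1–A.3, and put*

$$\beta^*=\begin{cases}\nu+d/4,& b=0,\\ \nu+d/2,& b\ne0.\end{cases}$$

- *(i) If $\beta\le\beta^*$, then $\xi$ and $\eta$ are both recoverable. Hence so is the entire spatial spectrum on $D$.*
- *(ii) If $\beta>\beta^*$, then $\xi$ is recoverable, but for each $x_0\in D$ the conditional law of $\eta(x_0)$ given $\mathcal Z$ almost surely has a Lebesgue density.*

The idea behind (i) is as follows. A small increment of $\eta$ enters $Z$ multiplied by $e^\xi\partial_uF(x,\eta(x))$. When $\beta\le\beta^*$, this coefficient can be read from the fine structure of $Z$, up to sign. The coefficient is again a function of $\eta(x)$, so its own fine structure reveals $\partial_u^2F$, and so on. Since $F$ is analytic in $u$, the data determine

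$$W_t(x)=e^{\xi(x)+\nu t}F(x,\eta(x)+t),\qquad t\in\mathbb R.\tag{4}$$

Given the parameter fields, $y\mapsto W_t(e^{-t}y)$ follows model (1) with parameters $\xi(e^{-t}y)$ and $\eta(e^{-t}y)$. Its regions of approximate stationarity grow without bound as $t\to\infty$, so local averaging gives the spectrum.

### 3.2 Uniformly modulated processes

With a constant range, $Z$ is a stationary field multiplied by $e^\xi$.

**Theorem 2**

*Consider model (1) under A.1 and A.2, with $\eta$ constant and $\xi$ a Matérn field of smoothness $\beta$.*

- *(i) If $\beta\ge\nu-d/4$, then $\xi$ is recoverable.*
- *(ii) If $\beta<\nu-d/4$, then for each $x_0\in D$ the conditional law of $\xi(x_0)$ given $\mathcal Z$ almost surely has a Lebesgue density.*

### 3.3 Kernel convolution models

**Theorem 3**

*Let $Z=e^\xi F(\cdot,\eta)$ with $F$ as in (3), and assume A.1–A.3. Suppose that $C_0$ is Gaussian, or Matérn of smoothness $\nu>\beta$. Then the local variance $e^{2\xi}$ and the local range $e^{-\eta}$ are both recoverable.*

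## 4 Test for a constant range

Fix a nonzero even $\psi\in C_c^\infty(\mathbb R^d)$ with vanishing moments up to a sufficiently high order. An order exceeding $\nu+\beta+d+2$ and the degrees of the polynomial means is enough. For $\lambda=2^j$ define the filter $\Psi_\lambda G=\lambda^d\psi(\lambda\,\cdot)*G$. For a nonzero weight $w\ge0$ in $C_c^\infty(D)$, put

$$T_J=\frac1J\sum_{j=J+1}^{2J}\lambda^{2\beta}\int w\,\{(\Psi_\lambda Z)^2-E(\Psi_\lambda X)^2\}\,dx.$$

For large $J$ this depends only on the restriction of $Z$ to $D$.

**Corollary 1**

*In model (1), with A.1, A.2 and $\xi\equiv0$, let $H_0$ say that $\eta$ is constant and $H_1$ that $\eta$ is a Matérn field of smoothness $\beta$.*

- *(i) If $\beta\le\nu+d/4$, then $T_J$ converges in probability to zero under $H_0$, and to an almost surely positive limit under $H_1$. A critical value decreasing slowly enough to zero gives a consistent test.*
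- *(ii) If $\beta>\nu+d/4$, then the law of $Z$ on $D$ under $H_1$ is absolutely continuous with respect to each law in $H_0$. Every sequence of tests whose level tends to zero has power tending to zero.*

## 5 Example

Take $d=2$ and $\nu=1/2$, which lies between the smoothness values $0.4$ and $0.8$ that Fuentes (n.d.) reports for nitric acid concentrations. Theorem 1 gives the following answers on whether the range field is recoverable.

| Prior | $\beta=1/2$ | $\beta=1$ | $\beta=3/2$ | $\beta=5/2$ |
|---|---|---|---|---|
| Scale and range independent | yes | yes | no | no |
| Sill and range independent | yes | yes | yes | no |

With $\beta=3/2$, therefore, posterior consistency depends on which pair of parameters is modeled as independent.

## 6 Conclusions and final remarks

In the models considered here, the smoothness of the parameter fields relative to that of the process decides what one realization reveals. The non-estimability of a constant range extends to a varying range only above the threshold $\beta^*$.

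The results concern parameter fields drawn from the prior, and they give no rates. The proof of Theorem 1(i) uses analytic continuation, so convergence may be very slow. The positive results hold a fortiori under the shrinking asymptotics of Fuentes, where the region grows as the lattice is refined. The negative results are proved for bounded regions of any size, but not for the whole space. We have not treated varying $\nu$ or scale and range fields of unequal smoothness. We also have not determined the exact threshold for the Matérn case of (3).

## Appendix: Proofs

Throughout, $\lambda=2^j$, $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$, and $\|\cdot\|_t$ is the norm of the Sobolev space $H^t(\mathbb R^d)$. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $j$. By *scale averages* we mean averages over $J<j\le2J$, with $J\to\infty$.

Call $\Phi(x,u)$ *$\rho$-regular* if it is smooth in $u$ and all its $u$-derivatives, including $\Phi$ itself, are locally of Hölder class $C^\rho$ in $(x,u)$. Put $R=F-X$.

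For $|\operatorname{Im}u|<\pi/4$ the amplitude in (2) is holomorphic in $u$. Locally uniformly in $u$, it is $O(\langle\omega\rangle^{-s})$ and differs from its value at $u=0$ by $O(\langle\omega\rangle^{-s-2})$. Kolmogorov's criterion and Cauchy's formula give, almost surely:

$$F(x,\cdot)\text{ is real analytic},\quad F\text{ is }\rho\text{-regular for }\rho<\nu,\quad R\text{ is }\rho\text{-regular for }\rho<\nu+2.\tag{5}$$

### Two lemmas on quadratic variation

**Lemma 1.** *Let $U=(U_1,\dots,U_p)$ consist of independent Matérn fields of smoothness at least $\gamma$. Put $c_i=\lim\lambda^{2\gamma}E(\Psi_\lambda U_i)^2$, which is positive if $U_i$ has smoothness $\gamma$ and zero otherwise. Almost surely, the following holds for all $w\in C_c^\infty$ and all $\rho$-regular $\Phi,\tilde\Phi$ with $\rho>\gamma$. If $G=\Phi(\cdot,U)$ and $\tilde G=\tilde\Phi(\cdot,U)$, then*

$$\lambda^{2\gamma}\int w\,\Psi_\lambda G\,\Psi_\lambda\tilde G\to\int w\,[G,\tilde G],\qquad [G,\tilde G]=\sum_ic_i\,(\partial_{u_i}\Phi\;\partial_{u_i}\tilde\Phi)(\cdot,U).$$

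The null set does not depend on $\Phi$ or $\tilde\Phi$, so these may be random and may depend on $U$. If $G$ and $\tilde G$ are recoverable, so is the continuous field $[G,\tilde G]$.

*Proof.* Almost surely $U\in C^{\gamma-\epsilon}_{\rm loc}$ for all small $\epsilon>0$. Let $p_x$ be the corresponding Taylor polynomial of $U$ at $x$. For $0<\delta<\min(\gamma,1,\rho-\gamma)$,

$$\Phi(y,U(y))=\Phi(y,p_x(y))+\nabla_u\Phi(x,U(x))\cdot\{U(y)-p_x(y)\}+O(|y-x|^{\gamma+\delta}).$$

The first term on the right is $C^\rho$ in $y$, and the filter annihilates $p_x$. Hence, locally uniformly,

$$\Psi_\lambda G=\nabla_u\Phi(\cdot,U)\cdot\Psi_\lambda U+O(\lambda^{-\gamma-\delta}),\qquad\Psi_\lambda U=O(\lambda^{-\gamma+\epsilon}).\tag{6}$$

Now let $V,V'$ be Matérn fields, equal or independent, of smoothness $\gamma_0,\gamma_0'$. The spectral density $g_\lambda$ of $\lambda^{\gamma_0}\Psi_\lambda V$ satisfies

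$$\sup g_\lambda\lesssim\lambda^{-d},\qquad \int g_\lambda\to\text{a positive constant}.\tag{7}$$

Let $Q_\lambda$ be the field $\lambda^{\gamma_0+\gamma_0'}\Psi_\lambda V\,\Psi_\lambda V'$ minus its mean. Its spectral density $\bar g_\lambda$ is a multiple of a convolution of two such densities. So $\bar g_\lambda$ is $O(\lambda^{-d})$ and has bounded integral. For a smooth cutoff $\chi$ and $0<\delta<d/2$, splitting at $|\omega+z|=\lambda$ gives

$$E\|\chi Q_\lambda\|_{-\delta}^2\lesssim\sup_z\int\langle\omega+z\rangle^{-2\delta}\bar g_\lambda(\omega)\,d\omega\lesssim\lambda^{-2\delta}.$$

Compactly supported $C^{\delta'}$ functions belong to $H^\delta$ for $\delta<\delta'$. By the Borel–Cantelli lemma, almost surely, every such function $a$ satisfies

$$\int a\,Q_\lambda=O(\lambda^{-\delta})\quad\text{for all }\delta<\min(\delta',d/2).\tag{8}$$

The lemma follows from (6), and from (8) with $a=w\,(\partial_{u_i}\Phi\,\partial_{u_k}\tilde\Phi)(\cdot,U)$. ∎

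**Lemma 2.** *Let $V$ and $U$ be independent Matérn fields of smoothness $\gamma_0<\gamma$ respectively, and let $w\in C_c^\infty$.*

*(a) Suppose $\gamma\le\gamma_0+d/4$. The scale averages of $\lambda^{2\gamma}\int w\{(\Psi_\lambda V)^2-E(\Psi_\lambda V)^2\}$ tend to zero in $L^2$. Also, almost surely, $\lambda^{2\gamma}\int w\,\Psi_\lambda V\,\Psi_\lambda G\to0$ for all $G=\Phi(\cdot,U)$ with $\Phi$ $\rho$-regular and $\rho>\gamma+1$.*

*(b) Suppose $\gamma\le\gamma_0+d/2$. The scale averages of $\lambda^{2\gamma}\int w\,\Psi_\lambda V\,\Psi_\lambda U$ tend to zero in $L^2$.*

*Proof.* Let $\mu\le\lambda$ be dyadic. By (7) and Plancherel's theorem, the cross-covariance function of $\Psi_\lambda V$ and $\Psi_\mu V$ has squared $L^2$ norm $\lesssim(\lambda\mu)^{-2\gamma_0}\lambda^{-d}$. The same holds for $U$, with $\gamma$ in place of $\gamma_0$.

By Isserlis's formula and the Cauchy–Schwarz inequality, the terms at scales $\lambda$ and $\mu$ have covariance $\lesssim(\lambda\mu)^{2(\gamma-\gamma_0)}\lambda^{-d}$ in (a), and $\lesssim(\lambda\mu)^{\gamma-\gamma_0}\lambda^{-d}$ in (b). Both bounds are at most $(\mu/\lambda)^{d/2}$. The scale averages thus have mean zero and variance $O(1/J)$.

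For the remaining claim, choose $\delta$ with $\gamma-\gamma_0<\delta<\min(\gamma,1,d/2)$. This is possible because $d\le3$. By (6) and (8), the expression is $O(\lambda^{\gamma-\gamma_0-\delta+\epsilon})$ for every $\epsilon>0$. ∎

### Proof of Theorem 1

**Proof of part (i):**

We write $c_X,c_\zeta,c_\eta$ for the constants of Lemma 1, with $c_\zeta=0$ if $\zeta$ is constant.

*Step 1: if $\beta\ge\nu$, then $\xi$ is recoverable.* Regard

$$Z=e^{\zeta+b\eta}\{X+R(x,\eta)\}$$

as a function of $x$ and $U=(X,\zeta,\eta)$, and apply Lemma 1 with $\gamma=\nu$. If $\beta>\nu$, then $[Z,Z]=c_Xe^{2\xi}$, which proves the claim.

Let $\beta=\nu$. Put $\nabla=(c_X^{1/2}\partial_X,\,c_\eta^{1/2}\partial_\eta)$ and $\Gamma(P,Q)=\nabla P\cdot\nabla Q$. Suppose that $P$ and $Q$ are recoverable and depend on $\zeta$ only through factors $e^{n\zeta}$ and $e^{n'\zeta}$. Then $\Gamma(P,Q)=[P,Q]-c_\zeta nn'PQ$ is recoverable and has the same form.

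With $Z_k=\partial_\eta^kZ$, the Hessian of $Z$ for the gradient $\nabla$ is

$$M=\begin{pmatrix}0&b(c_Xc_\eta)^{1/2}e^\xi\\ b(c_Xc_\eta)^{1/2}e^\xi&c_\eta Z_2\end{pmatrix}.$$

Let $S=\Gamma(Z,Z)=c_Xe^{2\xi}+c_\eta Z_1^2$, so that $\nabla S=2M\nabla Z$. The determinant of $(\nabla Z,\nabla S)$ is a positive multiple of

$$bc_Xe^{2\xi}+c_\eta Z_1(Z_2-bZ_1).$$

At a fixed $x$, the pair $(Z_1,Z_2)$ is nondegenerate Gaussian given $(\zeta,\eta)$, because the amplitude in (2) and its first two $u$-derivatives are linearly independent. So $\nabla Z$ and $\nabla S$ almost surely form a basis.

The product rule gives the following identity, familiar from $\Gamma$-calculus (Bakry, Gentil and Ledoux, 2014):

$$2\,\nabla P^TM\,\nabla Q=\Gamma(P,\Gamma(Z,Q))+\Gamma(Q,\Gamma(Z,P))-\Gamma(Z,\Gamma(P,Q)).$$

Taking $P,Q\in\{Z,S\}$, we recover the bilinear form $M$ in this basis, as well as the Gram matrix of the basis. Hence $\det M$ and $\operatorname{tr}M$ are recoverable. If $b\ne0$, then $\det M=-b^2c_Xc_\eta e^{2\xi}$. If $b=0$, then $S-\nabla Z^TM\nabla Z/\operatorname{tr}M=c_Xe^{2\xi}$. Either way we obtain $\xi$.

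*Step 2: derivatives with respect to the log-range.* For $k\ge0$ define

$$G_k(x)=\begin{cases}\partial_u^k\{e^{\zeta(x)+bu}F(x,u)\}\big|_{u=\eta(x)},&\beta<\nu,\\[2pt] \partial_u^kF(x,\eta(x)),&\beta\ge\nu.\end{cases}$$

In both cases $G_0$ is recoverable. For each $x$, $G_1(x)\neq0$ almost surely. Let $\varsigma(x)$ be its sign. We claim that every $\varsigma^kG_k$ is recoverable.

Suppose first that $b\ne0$ and $\nu<\beta\le\nu+d/2$. We have $G_0=X+R(\cdot,\eta)$ and $G_k=\partial_u^kR(\cdot,\eta)$ for $k\geq1$. Since $\beta<\nu+2$, Lemma 1 applies to $R$ with $\gamma=\beta$, and Lemma 2(b) disposes of the term $X$. The scale averages of $\lambda^{2\beta}\int w\,\Psi_\lambda G_k\,\Psi_\lambda\xi$ therefore converge in probability to $bc_\eta\int wG_{k+1}$. By induction every $G_k$ is recoverable.

In all other cases $\beta\le\nu+d/4$. Let a prime denote the derivation on polynomials with $G_k'=G_{k+1}$. Let $P$ be a recoverable homogeneous polynomial in $G_1,G_2,\dots$. We show that $G_1^2$ and $G_1P'$ are recoverable.

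- If $\beta<\nu$, Lemma 1 with $U=(\zeta,\eta)$ gives $[G_0,G_0]=c_\zeta G_0^2+c_\eta G_1^2$ and $[P,G_0]=c_\zeta(\deg P)PG_0+c_\eta G_1P'$.
- If $\beta=\nu$, Lemma 1 with $U=(X,\eta)$ gives $[G_0,G_0]=c_X+c_\eta G_1^2$ and $[P,G_0]=c_\eta G_1P'$.
- If $\nu<\beta\le\nu+d/4$, then $\beta+1<\nu+2$. Expand $G_0=X+R(\cdot,\eta)$ and use Lemmas 1 and 2(a). The scale averages of
$$\lambda^{2\beta}\int w\{(\Psi_\lambda G_0)^2-E(\Psi_\lambda X)^2\}\quad\text{and}\quad\lambda^{2\beta}\int w\,\Psi_\lambda P\,\Psi_\lambda G_0$$
converge in probability to $c_\eta\int wG_1^2$ and $c_\eta\int wG_1P'$.

Thus $P_1=G_1^2$ and $P_{k+1}=G_1P_k'$, $k\ge1$, are all recoverable. By induction, $P_k$ is unchanged by the substitution $G_i\mapsto(-1)^iG_i$. Also, for $k\ge2$, it equals $2G_1^kG_k$ plus a polynomial in $G_1,\dots,G_{k-1}$. We solve this triangular system starting from $\varsigma G_1=P_1^{1/2}$, and the claim follows.

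*Step 3: continuation and averaging.* For fixed $x$, the $G_k(x)$ are the derivatives at $t=0$ of $e^{(b-\nu)t}W_t(x)$ if $\beta<\nu$, and of $e^{-\xi(x)-\nu t}W_t(x)$ if $\beta\ge\nu$. In the second case $\xi$ is recoverable. By analyticity, the data determine

$$t\mapsto e^{a\varsigma(x)t}\,W_{\varsigma(x)t}(x)$$

on all of $\mathbb R$, where $a$ is a known constant.

Put $K(h;u,v)=\operatorname{cov}\{F(h,u),F(0,v)\}$. This function is continuous, is positive at $h=0$, and tends to zero as $|h|\to\infty$. The substitution $\omega\mapsto e^t\omega$ in (2) shows that, given $(\xi,\eta)$, the field $W_t$ is centered Gaussian with covariance

$$e^{\xi(x)+\xi(y)}K\big(e^t(x-y);\eta(x),\eta(y)\big).\tag{9}$$

Let $B\subset D$ be a closed ball. Isserlis's formula and dominated convergence give, in probability as $t\to\infty$,

$$\int_BW_t\to0,\qquad\int_BW_t(x)W_t(x+e^{-t}h)\,dx\to\int_Be^{2\xi}K(h;\eta,\eta)\,dx.\tag{10}$$

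We next identify the sign. The event that $G_1$ has no zero in $B$ belongs to $\mathcal Z$, and on it $\varsigma$ is constant over $B$. Put

$$\Lambda(t)=\Big(\int_BW_t\Big)^2\Big/\int_BW_t^2 .$$

On this event the data determine $t\mapsto\Lambda(\varsigma t)$. By (10), $\Lambda(t)\to0$ in probability as $t\to\infty$. By (9), as $t\to-\infty$ the conditional variance of $\int_BW_t$ has a positive limit, while the conditional mean of $\int_BW_t^2$ does not depend on $t$. So $1/\Lambda(t)$ is bounded in probability as $t\to-\infty$.

It follows that the sign of $\Lambda(-\varsigma t)-\Lambda(\varsigma t)$ converges in probability to $\varsigma$ as $t\to\infty$. Each $x\in D$ almost surely lies in a rational ball on which $G_1$ has no zero. Hence every $W_t$ is recoverable.

By (10), the local covariance $e^{2\xi(x)}K(h;\eta(x),\eta(x))$ is now recoverable for every $h$. It is the Fourier transform of $f_x$, and it determines $\xi(x)$ and $\eta(x)$. ∎

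**Preparations for part (ii):**

To show that a variable has a conditional density given the data, it suffices to show that their joint law is absolutely continuous with respect to $\mathrm{Leb}\otimes Q$ for some probability measure $Q$. This property can be checked separately on countably many events that cover the sample space. It survives an equivalent change of the underlying law, and it survives replacing the data by a function of the data.

We use four standard facts. Write TV for total variation distance between laws and HS for Hilbert–Schmidt. In the first three, $V$ is centered Gaussian with Cameron–Martin space $H$. They follow from the Cameron–Martin and Feldman–Hájek theorems (Bogachev, 1998) and Pinsker's inequality.

**G.1** For $h\in H$, the laws of $V+h$ and $V$ are equivalent, and $\mathrm{TV}(V+h,V)\le\|h\|_H$.

**G.2** If $V'$ is an independent centered Gaussian element of $H$, then $\mathrm{TV}(V+V',V)\lesssim\|\operatorname{Cov}V'\|_{HS}$.

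**G.3** If $A,B$ are invertible on $H$ and $A-I$, $B-I$ are Hilbert–Schmidt, then $AV$ and $BV$ have laws equivalent to that of $V$, and $\mathrm{TV}(AV,BV)\lesssim\|B^{-1}(A-B)\|_{HS}$.

**G.4** Let $f$ be a Matérn spectral density. Suppose that $f^*/f$ is bounded away from zero and infinity and $f^*/f-1\in L^2$. Then the centered Gaussian laws with spectral densities $f$ and $f^*$ are equivalent on bounded sets (Skorokhod and Yadrenko, 1973; Stein, 2004).

A Matérn field of smoothness $\gamma$ has $H=H^{\gamma+d/2}$, with an equivalent norm.

*Decomposition into octaves.* Let $q\ge0$ be a nonzero smooth radial function supported in $|x|\le1/2$. Let $\mathcal W$ be white noise on $\mathbb R^d\times(0,1]$. Define independent smooth fields

$$\varepsilon_j(x)=c\int_{1/\lambda}^{2/\lambda}\!\int\tau^{\gamma-(d+1)/2}\,q\Big(\frac{x-y}\tau\Big)\,\mathcal W(dy,d\tau),\qquad j\ge1.\tag{11}$$

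Their sum has a continuous positive spectral density proportional to $\int_0^1\tau^{2\gamma+d-1}|\hat q(\tau\omega)|^2d\tau$. For a suitable $c$, its ratio to a given Matérn density of smoothness $\gamma$ is $1+O(\langle\omega\rangle^{-2})$. So G.4 applies, because $d\le3$.

Let $\mu$ be the mean of the Matérn field. Take $h\in C_c^\infty$ with $h(x_0)=1$, and an independent standard normal variable $v$. Set

$$U=\mu+\{v-\mu(x_0)\}h+\sum_{j\ge1}\{\varepsilon_j-\varepsilon_j(x_0)h\}.\tag{12}$$

Then $U(x_0)=v$. Given the $\varepsilon_j$, the coefficient of $h$ has a positive density. By G.1 and G.4, the law of $U$ is therefore equivalent on bounded sets to that of the Matérn field.

Fix $t>d/2$ with $\gamma>t-d/4$, and choose $\kappa$ with

$$t-d/4<\kappa<\min(t,\gamma).\tag{13}$$

Then $2\kappa>t$. Fix also an integer $n_0>t$ and a ball containing $\bar D$ and the supports of all cutoffs. Write $a=O_\lambda(M)$ if $|\partial^na|\lesssim M\lambda^{|n|}$ on this ball for $|n|\le n_0$. If $a$ is supported in the ball, interpolation then gives $\|a\|_p\lesssim M\lambda^p$ for $0\le p\le t$.

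For every $n$ we have $\operatorname{var}\partial^n\varepsilon_j(x)\lesssim\lambda^{2|n|-2\gamma}$. Gaussian moments, Sobolev embedding with a large exponent and the Borel–Cantelli lemma give

$$\varepsilon_j=O_\lambda(\lambda^{-\kappa})\tag{14}$$

almost surely, with a random constant. Call a function *of level $j$* if it equals $\sum_{i=0}^ju_i$ with $u_i=O_{2^i}(2^{-i\kappa})$.

**Lemma 3.** *Let $g(x,u)$ be smooth, with $x$-support in the ball. Let $U$ be a function of level $j$, and let $\varepsilon=O_\lambda(\lambda^{-\kappa})$.*

*(a) $g(\cdot,U)=O_\lambda(1)$ and $\|g(\cdot,U)\|_t\lesssim\lambda^{t-\kappa}$.*

*(b) $g(\cdot,U+\varepsilon-\varepsilon(x_0)h)-g(\cdot,U)=\partial_ug(\cdot,U)\,\varepsilon+r$, where $\|r\|_0\lesssim\lambda^{-\kappa}$ and $\|r\|_t\lesssim\lambda^{t-2\kappa}$.*

*(c) If $a=O_\lambda(M)$ is nonrandom and supported in the ball, then $\|\operatorname{Cov}(a\varepsilon_j)\|_{HS}\lesssim M^2\lambda^{2(t-\gamma)-d/2}$ in $H^t$.*

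*The constants in (a) and (b) are linear in the $C^{n_0+2}$ norm of $g$ on a bounded set. Part (c) and (14) remain true if $y$ is restricted to any measurable set in (11).*

*Proof.* We have $U=O_\lambda(1)$, so the chain rule gives the first claim. For the second we telescope, as in Meyer (1981). Adding $u_i$ to $u_0+\dots+u_{i-1}$ changes $g$ by $O_{2^i}(2^{-i\kappa})$, which has $H^t$ norm $\lesssim2^{i(t-\kappa)}$. Summing over $i\le j$ proves (a).

By Taylor's formula, $r=-\varepsilon(x_0)\,h\,\partial_ug(\cdot,U)+O_\lambda(\lambda^{-2\kappa})$. Applying (a) to $h\,\partial_ug$ gives (b).

For (c), write $a\varepsilon_j=\mathcal K\mathcal W$, where $\mathcal K:L^2(dy\,d\tau)\to H^t$. Young's inequality gives $\|\partial^n\mathcal Kz\|_0\lesssim M\lambda^{|n|-\gamma-d/2}\|z\|$. Hence $\|\mathcal K\|\lesssim M\lambda^{t-\gamma-d/2}$. Also $\|\mathcal K\|_{HS}^2=E\|a\varepsilon_j\|_t^2\lesssim M^2\lambda^{2(t-\gamma)}$. Finally, $\|\mathcal K\mathcal K^*\|_{HS}\le\|\mathcal K\|\,\|\mathcal K\|_{HS}$. ∎

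**Lemma 4.** *Let $(\mathcal F_j)_{j\ge J}$ be increasing $\sigma$-fields, and let events $\Omega_j\in\mathcal F_j$ decrease to $\Omega$. Let $S_j,S_j'$ be random elements of a Polish space, with $S_j\to S$ almost surely. Suppose that $\sum e_j<\infty$ and that:*

1. *the law of $S_j$ restricted to $\Omega_j$ is absolutely continuous with respect to $Q$;*
2. *on $\Omega_j$, the conditional laws of $S_j$ and $S_j'$ given $\mathcal F_j$ are within $e_j$ in TV;*
3. *on $\Omega_{j-1}$, the conditional laws of $S'_j$ and $S_{j-1}$ given $\mathcal F_{j-1}$ are within $e_j$ in TV.*

*Then the law of $S$ restricted to $\Omega$ is absolutely continuous with respect to $Q$.*

*Proof.* For every Borel set $E$,

$$|P(S_j\in E,\Omega_j)-P(S_{j-1}\in E,\Omega_{j-1})|\le2e_j+P(\Omega_{j-1}\setminus\Omega_j).$$

The right side is summable, so the restricted laws converge in total variation. Their limit is absolutely continuous with respect to $Q$. It coincides with their weak limit, which is the law of $S$ restricted to $\Omega$. ∎

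**Proof of part (ii):**

Step 1 of part (i) shows that $\xi$ is recoverable. It remains to treat $\eta(x_0)$.

*Step 1: an operator form of the model.* Put

$$m(u,\omega)=\langle\omega\rangle^s(e^{2u}+|\omega|^2)^{-s/2}-1.$$

This function and all its $u$-derivatives are $O(\langle\omega\rangle^{-2})$, locally uniformly in $u$. Let $\mathrm{Op}(\sigma)z(x)=\int e^{ix\cdot\omega}\sigma(x,\omega)\hat z(\omega)\,d\omega$, normalized so that $\mathrm{Op}(1)=I$. Take $\chi\in C_c^\infty$ equal to one on $D$, and define

$$L_\eta=\mathrm{Op}\{\chi(x)\,m(\eta(x),\omega)\},\qquad A_\eta=I+L_\eta.$$

Then $A_\eta X=X+\chi R(\cdot,\eta)$, so $Z=e^\xi A_\eta X$ on $D$.

Let $\|\cdot\|_{p,p'}$ denote the Hilbert–Schmidt norm from $H^p$ to $H^{p'}$, where $p,p'\ge0$. Then

$$\begin{aligned}\|\mathrm{Op}(\sigma)\|_{p,p'}^2&=c\int\|e^{ix\cdot\omega}\sigma(\cdot,\omega)\|_{p'}^2\,\langle\omega\rangle^{-2p}d\omega\\&\lesssim\int\big\{\langle\omega\rangle^{2p'}\|\sigma(\cdot,\omega)\|_0^2+\|\sigma(\cdot,\omega)\|_{p'}^2\big\}\langle\omega\rangle^{-2p}d\omega.\end{aligned}\tag{15}$$

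Since $\langle\omega\rangle^{-2}\in L^2$, the operator $L_\eta$ is Hilbert–Schmidt on $L^2$, and it depends continuously on $\eta\in C(\operatorname{supp}\chi)$. It is also Hilbert–Schmidt on $H^s$ if $\eta$ is locally $C^\rho$ for some $\rho>s$. In that case the Fredholm alternative shows that $A_\eta$ is invertible on $H^s$ whenever it is invertible on $L^2$.

We claim that $A_\eta$ is almost surely invertible on $L^2$. Let $\mathcal N\subset C(\operatorname{supp}\chi)$ be the closed set where it is not. By the analytic Fredholm theorem, a line either lies in $\mathcal N$ or meets it in a countable set. So for smooth $g$, G.1 and Fubini's theorem show that the event $\{\eta\in\mathcal N,\ \eta+\mathbb Rg\not\subset\mathcal N\}$ is null.

Let $g$ run through a countable dense set. If $P(\eta\in\mathcal N)>0$, then $\mathcal N$ contains a translate of that set, and so is the whole space. This is impossible because $A_0=I$.

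*Step 2: the case $\beta>\nu+d/2$.* Here $\eta$ is locally $C^\rho$ for some $\rho>s$. By G.3, the law of $(\eta(x_0),\xi,A_\eta X)$ is equivalent to the product of the laws of $(\eta(x_0),\xi)$ and $X$.

Given $\xi$, the variable $\eta(x_0)$ is normal with positive variance. This is clear for $b=0$. For $b\neq0$ the variance is $\int f_\eta f_\zeta/(b^2f_\eta+f_\zeta)$, in terms of the spectral densities of $\eta$ and $\zeta$. The result follows in this case, and in particular whenever $b\ne0$.

*Step 3: the case $b=0$, $\beta>\nu+d/4$.* Now $\xi$ is independent of $(\eta,X)$. Replace $\eta$ by (12), with $\gamma=\beta$, and take $t=s$ in (13). It suffices to prove that

$$\operatorname{law}(v,A_\eta X)\ll\operatorname{law}(v)\otimes\operatorname{law}(X).\tag{16}$$

Let $\eta_j$ be (12) with the sum stopped at $j$, and let $\mathcal F_j$ be generated by $v,\varepsilon_1,\dots,\varepsilon_j$. For integers $J$ and $M$, let $\Omega_j$ be the event on which:

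- $|v|\le M$;
- (14) holds with constant $M$ for all indices up to $j$;
- $A_{\eta_i}$ has an inverse of norm at most $M$ on $L^2$ for $J\le i\le j$.

By Step 1, the events $\bigcap_j\Omega_j$ cover the sample space up to a null set as $J$ and $M$ vary. We fix $J$ and $M$, and apply Lemma 4 to $S_j=(v,A_{\eta_j}X)$. Condition 1 holds by G.3.

Write $A=I+L$ for $A_{\eta_{j-1}}$. Let $\Pi$ be the projection on the frequencies $|\omega|\le\lambda^{1/2}$, and let $\Pi^\perp=I-\Pi$. Define

$$\sigma(x,\omega)=\chi(x)\,\partial_um(\eta_{j-1}(x),\omega)\,\varepsilon_j(x),\qquad N_0=\mathrm{Op}(\sigma)\Pi,\qquad N=\Pi^\perp N_0,$$

$$B=A(I+N),\qquad S_j'=(v,BX).$$

Since $N^2=0$, we have $B^{-1}=(I-N)A^{-1}$.

*Step 4: condition 3 of Lemma 4.* The operator $A$ is $\mathcal F_{j-1}$-measurable, so it is enough to compare $X+NX$ with $X$. We have $NX=\Pi^\perp(a\varepsilon_j)$, where $a=\chi\,\Theta(\cdot,\eta_{j-1})$ and

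$$\Theta(x,u)=\int_{|\omega|\le\lambda^{1/2}}e^{ix\cdot\omega}\,\partial_um(u,\omega)\langle\omega\rangle^{-s}dY(\omega).$$

Use Sobolev embedding with two extra derivatives in $x$ and one in $u$. It shows that the supremum of $|\partial_x^n\partial_u^k\Theta|$ over a compact set has second moment $\lesssim\lambda^{|n|}$. So on $\Omega_{j-1}$ we have $a=O_\lambda(M')$, where $M'$ depends only on $\Pi X$ and $E(M')^2\lesssim1$.

Given $\mathcal F_{j-1}$ and $\Pi X$, the fields $\Pi^\perp X$ and $\Pi^\perp(a\varepsilon_j)$ are independent, centered and Gaussian. Apply G.2 in $\Pi^\perp H^s$ together with Lemma 3(c), and average over $\Pi X$. The distance is $\lesssim\lambda^{2(s-\beta)-d/2}$. This is summable in $j$ because $\beta>\nu+d/4$.

*Step 5: condition 2 of Lemma 4.* We work on $\Omega_j$. We first show that

$$\|Lz\|_0\lesssim\|z\|_0,\qquad\|Lz\|_s\lesssim\|z\|_\nu+\lambda^{s-\kappa}\|z\|_0.\tag{17}$$

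The first bound follows from (15). For the second, cut $m$ off smoothly in $u$ outside an interval that depends only on $M$ and contains the values of $\eta_{j-1}$ on $\operatorname{supp}\chi$. Taking the Fourier transform in $u$ gives

$$L=\int\chi\,e^{i\tau\eta_{j-1}}\,\mathrm{Op}(m_\tau)\,d\tau,\qquad|m_\tau(\omega)|\le C_k\langle\tau\rangle^{-k}\langle\omega\rangle^{-2}\ \text{ for all }k.$$

Since $s-2\le\nu$, we have $\|\mathrm{Op}(m_\tau)z\|_s\lesssim\langle\tau\rangle^{-k}\|z\|_\nu$. By the Cauchy–Schwarz inequality, $\sup|\mathrm{Op}(m_\tau)z|\lesssim\langle\tau\rangle^{-k}\|z\|_0$. Lemma 3(a) gives $\|\chi e^{i\tau\eta_{j-1}}\|_s\lesssim\langle\tau\rangle^{n_0+2}\lambda^{s-\kappa}$. Now (17) follows from the product inequality

$$\|fg\|_s\lesssim\sup|f|\,\|g\|_s+\|f\|_s\sup|g|$$

(Bahouri, Chemin and Danchin, 2011, Chapter 2).

Next, $\sigma(\cdot,\omega)=O_\lambda(\lambda^{-\kappa}\langle\omega\rangle^{-2})$. The same holds for $e^{ix\cdot\omega}\sigma(\cdot,\omega)$ when $|\omega|\le\lambda$. So (15) gives

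$$\|N\|_{0,p}\le\|N_0\|_{0,p}\lesssim\lambda^{p-\kappa},\qquad0\le p\le s.\tag{18}$$

For $z\in H^s$ let $z'=A^{-1}z$. Then $\|z'\|_0\le M\|z\|_0$ and $z'=z-Lz'$. Apply (17), and absorb the term $\|z'\|_\nu$ using $\|z'\|_\nu\le\epsilon\|z'\|_s+C_\epsilon\|z'\|_0$. Together with (18), this yields

$$\|B^{-1}z\|_s\lesssim\|z\|_s+\lambda^{s-\kappa}\|z\|_0.$$

By G.3, the distance in condition 2 is therefore

$$\lesssim\|T\|_{s,s}+\lambda^{s-\kappa}\|T\|_{s,0},\qquad T=A_{\eta_j}-B.\tag{19}$$

Lemma 3(b) gives $A_{\eta_j}-A=\mathrm{Op}(\sigma)+\mathrm{Op}(r)$, where

$$\|r(\cdot,\omega)\|_0\lesssim\lambda^{-\kappa}\langle\omega\rangle^{-2},\qquad\|r(\cdot,\omega)\|_s\lesssim\lambda^{s-2\kappa}\langle\omega\rangle^{-2}.$$

Hence

$$T=\mathrm{Op}(r)+\mathrm{Op}(\sigma)\Pi^\perp+\Pi N_0-LN.$$

Each of these four terms has $\|\cdot\|_{s,0}\lesssim\lambda^{-\kappa}$. So the second term in (19) is $\lesssim\lambda^{s-2\kappa}$. For the first term, (15), (17) and (18) give

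$$\begin{aligned}\|\mathrm{Op}(r)\|_{s,s}&\lesssim\lambda^{-\kappa}+\lambda^{s-2\kappa},&\qquad\|\mathrm{Op}(\sigma)\Pi^\perp\|_{s,s}&\lesssim\lambda^{-\kappa}+\lambda^{s-\kappa-1-\nu/2},\\ \|\Pi N_0\|_{s,s}&\lesssim\lambda^{s/2-\kappa},&\|LN\|_{s,s}&\lesssim\lambda^{\nu-\kappa}+\lambda^{s-2\kappa}.\end{aligned}$$

The bound on $\mathrm{Op}(\sigma)\Pi^\perp$ uses $\int_{|\omega|>\lambda^{1/2}}\langle\omega\rangle^{-2s-4}d\omega\lesssim\lambda^{-\nu-2}$.

By (13), we have $\kappa>\nu$, $2\kappa>s$ and $s-\kappa<1$. All the exponents are thus negative, and (19) is summable in $j$. Lemma 4 now gives (16). ∎

### Proof of Theorem 2

In this proof $X$ denotes the stationary field $F(\cdot,\eta)$, so that $Z=e^\xi X$.

**Proof of part (i):**

If $\beta\ge\nu$, Lemma 1 with $\gamma=\nu$ gives $[Z,Z]=c_Xe^{2\xi}+c_\xi Z^2$, which determines $\xi$.

Let $\nu-d/4\le\beta<\nu$. The event that $Z$ has no zero in a closed ball $B\subset D$ belongs to $\mathcal Z$. On that event, $\log|Z|=\xi+g(X)$ on $B$, where $g$ is smooth and agrees with $\log|\cdot|$ near $X(B)$. Apply Lemmas 1 and 2(a) with $V=\xi$ and $U=X$. For $w$ supported inside $B$, the scale averages of

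$$\lambda^{2\nu}\int w\,\{(\Psi_\lambda\log|Z|)^2-E(\Psi_\lambda\xi)^2\}$$

converge in probability on the event to $c_X\int wX^{-2}$. This determines $|X|$, and hence $\xi$, on $B$. Each $x\in D$ almost surely lies in such a rational ball. ∎

**Proof of part (ii):**

The zeros of $X$ are observed exactly, so we remove octaves only inside a ball that avoids them. Take $x_0=0$, and let $B\subset D$ be the closed ball of radius $\rho_0$ about $0$. Since $X(0)\neq0$ almost surely and $\rho_0$ can be arbitrarily small, we may work on the event that $X$ has no zero in $B$.

Replace $X$ by (12), with $\gamma=\nu$ and with $h$ supported in $|x|\le\rho_0/2$. Take $t=\beta+d/2$, so that $H^t$ is the Cameron–Martin space of $\xi$. The hypothesis says precisely that $\gamma>t-d/4$.

Let $J$ satisfy $2^{-J}\le\rho_0/8$. For $j>J$, split $\varepsilon_j=\varepsilon_j^{\rm in}+\varepsilon_j^{\rm out}$ according to whether or not $|y|\le\rho_0-3\cdot2^{-j}$ in (11). These pieces are independent. The ball

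$$B_j=\{|x|\le\rho_0-2\cdot2^{-j}\}$$

contains the supports of $h$ and $\varepsilon_j^{\rm in}$, and every $\varepsilon_i^{\rm out}$ with $i>j$ vanishes on it. All the outer pieces vanish at $0$.

For $j\geq J$, let $X_j$ be (12) with the terms $\varepsilon_i^{\rm in}-\varepsilon_i^{\rm in}(0)h$, $i>j$, deleted. Let $X^\circ$ be $X_J$ with $v$ replaced by a rational number $v_0$. Then $X^\circ$ is independent of $v$ and equals $X$ outside $B$.

For an integer $M$, choose a smooth $g$ with $g(u)=\log|u|$ for $|u|\ge1/M$. Put

$$V_j=g(X_j)-g(X^\circ),\qquad V=g(X)-g(X^\circ).$$

Let $\mathcal F_j$ be generated by $v$, by $\varepsilon_1,\dots,\varepsilon_J$, by all the outer pieces, and by the inner pieces up to index $j$. Let $\Omega_j$ be the event that $|v|\le M$ and that all these fields satisfy (14) with constant $M$. Put $\Omega=\bigcap_j\Omega_j$.

We apply Lemma 4 to $S_j=(v,X^\circ,\xi+V_j)$, with $Q$ the product of the laws of $v$, $X^\circ$ and $\xi$. Only finitely many outer pieces meet a compact subset of the interior of $B$. So $V_j\in C_c^\infty$, and condition 1 follows from G.1.

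Let $U$ be $X_{j-1}$ with the outer pieces of index above $j$ deleted. On $\Omega_{j-1}$ it is of level $j$, and it equals $X_{j-1}$ on $B_j$. Let $\chi$ be a cutoff equal to one on $B$, and put $a=\chi g'(U)$. Then $a$ is $\mathcal F_{j-1}$-measurable, and $a=O_\lambda(1)$ on $\Omega_{j-1}$.

The difference $X_j-X_{j-1}$ is supported in $B_j$. So Lemma 3(b) gives, on $\Omega_j$,

$$V_j-V_{j-1}=a\,\varepsilon_j^{\rm in}+r,\qquad\|r\|_t\lesssim\lambda^{t-2\kappa}.$$

Take $S_j'=(v,X^\circ,\xi+V_{j-1}+a\varepsilon_j^{\rm in})$. By G.1, condition 2 holds with a bound $\lesssim\lambda^{t-2\kappa}$. By G.2 and Lemma 3(c), condition 3 holds with a bound $\lesssim\lambda^{2(t-\nu)-d/2}$. Both bounds are summable. Hence the law of $(v,X^\circ,\xi+V)$ restricted to $\Omega$ is absolutely continuous with respect to $Q$.

Consider the part of $\Omega$ on which $X$ and $X^\circ$ have the same sign, and modulus at least $1/M$, throughout $B$. There $Z=e^{\xi+V}X^\circ$. On this event the law of $(X(0),Z)$ is therefore absolutely continuous with respect to $\operatorname{law}(v)\otimes\operatorname{law}(e^\xi X^\circ)$.

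Since $X^\circ\to X$ uniformly as $J\to\infty$ and $v_0\to v$, countably many such events cover, up to a null set, the event that $X$ has no zero in $B$. So $X(0)$ has a conditional density given $\mathcal Z$. The same is then true of $\xi(0)=\log\{Z(0)/X(0)\}$. ∎

### Proof of Theorem 3

The cross-spectral density of (3) is $\{\cosh(u-v)\}^{-d/2}\ell^df_0(\ell\omega)$, where $f_0$ is the spectral density of $C_0$. It extends holomorphically to $|\operatorname{Im}u|,|\operatorname{Im}v|<\pi/8$. There it is locally uniformly $O(\langle\omega\rangle^{-2\nu-d})$, with $\nu$ arbitrary in the Gaussian case. As in (5), $F$ is analytic in $u$ and $\rho$-regular for some $\rho>\beta$.

We have $\operatorname{var}(bF+\partial_uF)=b^2+d/2$, so $G_1(x)\ne0$ almost surely. The covariance $K$ of $F$ is continuous, is positive at lag zero, and vanishes at infinity. It satisfies $K(h;u+t,v+t)=K(e^th;u,v)$. Hence (9) holds for $W_t=e^\xi F(\cdot,\eta+t)$.

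These are the only properties used in Steps 2 and 3 of the proof of Theorem 1(i) when $\beta<\nu$. Those steps recover $e^{2\xi(x)}C_0(e^{\eta(x)}|h|)$ for every $h$, and hence $\xi(x)$ and $\eta(x)$. ∎

### Proof of Corollary 1

By G.4, all the laws in $H_0$ are equivalent on $D$ to that of $X$. If $Z=X$, then $T_J\to0$ in probability, by Lemma 1 when $\beta\le\nu$ and by Lemma 2(a) when $\nu<\beta\le\nu+d/4$. Under $H_1$, the three cases in Step 2 of the proof of Theorem 1(i) give $T_J\to c_\eta\int wG_1^2$, which is almost surely positive. This proves (i). Part (ii) follows from (16). ∎

## References

Anderes, E. (2010). On the consistent separation of scale and variance for Gaussian random fields. *Annals of Statistics*, **38**, 870–893.

Anderes, E. and Chatterjee, S. (2009). Consistent estimates of deformed isotropic Gaussian random fields on the plane. *Annals of Statistics*, **37**, 2324–2350.

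Anderes, E. and Stein, M. L. (2011). Local likelihood estimation for nonstationary random fields. *Journal of Multivariate Analysis*, **102**, 506–520.

Ayache, A. and Taqqu, M. S. (2005). Multifractional processes with random exponent. *Publicacions Matemàtiques*, **49**, 459–486.

Bahouri, H., Chemin, J.-Y. and Danchin, R. (2011). *Fourier Analysis and Nonlinear Partial Differential Equations.* Springer, Heidelberg.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer, Cham.

Bogachev, V. I. (1998). *Gaussian Measures.* American Mathematical Society, Providence.

Bolin, D. and Kirchner, K. (2023). Equivalence of measures and asymptotically optimal linear prediction for Gaussian random fields with fractional-order covariance operators. *Bernoulli*, **29**, 1476–1504.

Cheridito, P. (2001). Mixed fractional Brownian motion. *Bernoulli*, **7**, 913–934.

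Dahlhaus, R. (1996). On the Kullback–Leibler information divergence of locally stationary processes. *Stochastic Processes and their Applications*, **62**, 139–168.

Fuentes, M. (2002). Spectral methods for nonstationary spatial processes. *Biometrika*, **89**, 197–210.

Fuentes, M. (n.d.). Modeling and prediction of nonstationary spatial processes. Manuscript on spatial spectra and tests for stationarity, Statistics Department, North Carolina State University.

Fuglstad, G.-A., Simpson, D., Lindgren, F. and Rue, H. (2015). Does non-stationary spatial data always require non-stationary random fields? *Spatial Statistics*, **14**, 505–531.

Higdon, D., Swall, J. and Kern, J. (1999). Non-stationary spatial modeling. In *Bayesian Statistics 6*, Oxford University Press, 761–768.

Istas, J. and Lang, G. (1997). Quadratic variations and estimation of the local Hölder index of a Gaussian process. *Annales de l'Institut Henri Poincaré B*, **33**, 407–436.

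Meyer, Y. (1981). Remarques sur un théorème de J.-M. Bony. *Rendiconti del Circolo Matematico di Palermo*, Suppl. **1**, 1–20.

Paciorek, C. J. and Schervish, M. J. (2006). Spatial modelling using a new class of nonstationary covariance functions. *Environmetrics*, **17**, 483–506.

Pillai, N. S. (2026). Microergodicity implies orthogonality of Matérn fields on bounded domains in $\mathbb R^4$. arXiv:2603.23959.

Priestley, M. B. (1965). Evolutionary spectra and non-stationary processes. *Journal of the Royal Statistical Society, Series B*, **27**, 204–237.

Skorokhod, A. V. and Yadrenko, M. I. (1973). On absolute continuity of measures corresponding to homogeneous Gaussian fields. *Theory of Probability and its Applications*, **18**, 27–40.

Stein, M. L. (2004). Equivalence of Gaussian measures for some nonstationary random fields. *Journal of Statistical Planning and Inference*, **123**, 1–11.

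Tzeng, S., Chen, B.-Y. and Huang, H.-C. (2022). Assessing spatial stationarity and segmenting spatial processes into stationary components. arXiv:2210.08231.

van Zanten, H. (2007). When is a linear combination of independent fBm's equivalent to a single fBm? *Stochastic Processes and their Applications*, **117**, 57–70.

Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *Journal of the American Statistical Association*, **99**, 250–261.
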